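# Online Subspace Descent with Weight Decay Minimizes a Noise-Weighted Nuclear Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank optimizers save memory by projecting gradients onto a subspace chosen by PCA, with the aim of reaching the same models as full-rank training. We determine what weight decay does to such a method. Consider Online Subspace Descent of rank $k$, with stochastic gradients whose noise has covariance $\Sigma$. With momentum or a whitened form of Adam, we prove that it reaches stationary points of the loss plus an explicit convex regularizer. This regularizer *does not vanish* as the decay coefficient tends to zero. It tends to $\|(\sigma_kI-\Sigma)_+^{1/2}W\|_*$, where $\sigma_k$ is the $k$-th largest eigenvalue of $\Sigma$. AdamW incurs the same penalty up to an explicit factor, and arbitrarily weak decay can collapse its solution to rank $k$. The main tool is a tracking theorem for online PCA that needs no eigengap and lets the data react to the tracker. We also show that projected AdamW and Lion can cycle on strongly convex quadratics, and that a small change to the PCA step removes the noise-induced penalty.

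## 1 Introduction

GaLore [2] and Online Subspace Descent [1] keep their optimizer states in a moving $k$-dimensional subspace while updating every weight. Liang, Liu, Chen and Liu [1] proved that the Hamiltonian of the base optimizer decreases however the subspace moves. Their analysis is in continuous time, without noise and without weight decay. Their algorithm does use weight decay, and they list its effect on convergence as an open problem.

One might expect a small decay coefficient $\lambda$ to cause a small ridge-like bias, as it does at full rank. We show that the effect is not small. Let $\Sigma$ be the row covariance of the gradient noise, with eigenvalues $\sigma_1\ge\dots\ge\sigma_n$. For convex losses, as the step sizes and then $\lambda$ tend to zero, the momentum version of Algorithm 1 solves

$$\min_W\; L(W)+\big\|(\sigma_kI-\Sigma)_+^{1/2}\,W\big\|_* .\tag{1}$$

The strength of this penalty is set by the minibatch noise. The coefficient $\lambda$ only sets how long it takes to act.

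Theorem 4.5 identifies the objective for each $\lambda$ and gives a finite-time bound, also for nonconvex losses. Theorem 4.6 treats AdamW. Both concern the discrete algorithm at a fixed batch size, with no warm start and no injected noise. They require the projection to move faster than the weights. When the noise covariance depends on $W$, they constrain every point at which the algorithm can settle.

> **Algorithm 1: Online Subspace Descent with weight decay [1]**
>
> Choose steps $\epsilon,\eta$, decay $\lambda\in[0,1]$, $\mu>0$ and $\beta,\beta_2\in[0,1)$. Start with $P_0\in\mathbb R^{n\times k}$ orthonormal and $M_{-1}=V_{-1}=0$. For $t=0,1,\dots$:
>
> 1. Draw a stochastic gradient $g_t$ and put $\hat g_t=P_t^\top g_t$.
> 2. $M_t=\beta M_{t-1}+(1-\beta)\hat g_t$ and $V_t=\beta_2V_{t-1}+(1-\beta_2)S(\hat g_t)$.
> 3. $W_{t+1}=W_t-\epsilon\,\big(P_tJ(V_t)M_t+\lambda W_t\big)$.
> 4. $P_{t+1}=P_t-\eta\nabla\ell_{g_t}(P_t)$, where $\ell_g(P)=\|PP^\top g-g\|^2+\mu\|P^\top P-I\|^2$.

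We update $P$ by SGD, as in the 7B experiments of [1], and apply no decay to $P$. In [1], $g$ is normalized inside $\ell_g$; Remark 4.7 covers that variant.

## 2 Optimization Background

We minimize $L(W)$ over $W\in\mathbb R^{n\times m}$, with $1\le k<n$. The norms $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ are Frobenius, operator and nuclear. For symmetric $C$, $\sigma_i(C)$ is the $i$-th largest eigenvalue and $C_+$ is the positive part. We put $\Lambda_k(C)=\sum_{i\le k}\sigma_i(C)$, which is the maximum of $\langle\Pi,C\rangle$ over rank-$k$ orthogonal projectors.

**Example 2.1.** We consider three base optimizers, with a fixed $e>0$:

| Optimizer | $S(y)$ | $J(V)M$ |
|---|---|---|
| Momentum | unused | $M$ |
| AdamW | $y\odot y$ | $M/(\sqrt V+e)$, entrywise |
| Whitened AdamW | $yy^\top$ | $(V+e^2I)^{-1/2}M$ |

The last uses a one-sided Shampoo preconditioner [20] of size $k\times k$.

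**Hamiltonian+Descent with weight decay.** Let $K$ be even and convex, with conjugate $K^*$. The flow $\dot W=-\nabla K(\nabla L(W))-\lambda W$ decreases $L(W)+K^*(\lambda W)/\lambda$. This principle underlies Lion-$\mathcal K$ [5] and the generalized conditional gradient method [6]. Progress is measured by the Fenchel gap

$$\Gamma(W)=K(\nabla L(W))+K^*(\lambda W)+\lambda\langle\nabla L(W),W\rangle\ \ge 0 .\tag{2}$$

We will find a function $K$ hidden in Algorithm 1.

## 3 Subspace Descent with Weight Decay

### 3.1 Static Subspaces

If $P$ is fixed, the part of $W_t$ orthogonal to $P$ shrinks like $(1-\epsilon\lambda)^t$, so every limit has rank at most $k$. A model of higher rank survives only if the projection keeps moving. Which model survives depends on how the projection divides its time among directions.

### 3.2 Online Subspaces Induce a Regularizer

If the gradient has mean $G$ and noise covariance $\Sigma\succeq0$, PCA sees the matrix $GG^\top+\Sigma$. Write $\sigma_i=\sigma_i(\Sigma)$. Let $\psi(x)=x/2$ for momentum and $\psi(x)=\sqrt{x+e^2}$ for whitened AdamW. Define

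$$K(G)=\sum_{i\le k}\big[\psi(\sigma_i(GG^\top+\Sigma))-\psi(\sigma_i)\big],\qquad R_\lambda(W)=\frac{K^*(\lambda W)}{\lambda},$$

$$D=(\sigma_kI-\Sigma)_+,\qquad R_0(W)=\|D^{1/2}W\|_* .$$

A superscript ${\rm m}$ refers to the momentum case.

**Proposition 3.1.** *The function $K$ is even, convex and nonnegative. Moreover:*

*(i) $K(G)=0$ if and only if $GG^\top\preceq D$.*

*(ii) $R_\lambda(W)$ decreases to $R_0(W)$ as $\lambda\downarrow0$.*

*(iii) With the minimum over $0\preceq\Pi\preceq I$ having trace $k$ and range containing that of $W$,*

$$R^{\rm m}_\lambda(W)=\min_\Pi\ \frac\lambda2\operatorname{tr}(W^\top\Pi^\dagger W)+\frac1{2\lambda}\big(\Lambda_k(\Sigma)-\langle\Pi,\Sigma\rangle\big).$$

*Proof.* Evenness and nonnegativity are clear. For orthonormal $Q\in\mathbb R^{n\times k}$, let

$$K_Q(G)=\operatorname{tr}\psi\big(Q^\top(GG^\top+\Sigma)Q\big)-\sum_{i\le k}\psi(\sigma_i).$$

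This is convex in $G$. Indeed, the trace is either a convex quadratic or the nuclear norm of $[Q^\top G,\ Q^\top\Sigma^{1/2},\ eI]$. Since $\psi$ is increasing and concave, eigenvalue interlacing gives

$$0\le K(G)-K_Q(G)\le\psi'(0)\big[\Lambda_k(GG^\top+\Sigma)-\langle QQ^\top,GG^\top+\Sigma\rangle\big].\tag{3}$$

Hence $K=\max_QK_Q$ is convex.

(i) We have $K(G)=0$ exactly when $\Lambda_k(GG^\top+\Sigma)=\Lambda_k(\Sigma)$. This holds if $GG^\top\preceq D$, because $\Lambda_k(\Sigma+D)=\Lambda_k(\Sigma)$.

Conversely, let $U$ consist of top $k$ eigenvectors of $\Sigma$, in order. Testing $\Lambda_k$ with $U$ gives $U^\top G=0$. Replacing its last column by a unit vector $q\perp U$ gives $q^\top GG^\top q\le\sigma_k-q^\top\Sigma q=q^\top Dq$. Both $GG^\top$ and $D$ vanish on $U$, so $GG^\top\preceq D$.

(ii) Write $R_\lambda(W)=\sup_G\{\langle G,W\rangle-K(G)/\lambda\}$. This is monotone in $\lambda$ and at least the support function of $\{K=0\}$. As $K$ grows at least linearly, the maximizers stay bounded when $\lambda\downarrow0$, and their limit points satisfy $K=0$. So $R_\lambda$ decreases to that support function. By (i), $\{K=0\}=\{D^{1/2}Z:\|Z\|_{\rm op}\le1\}$, whose support function is $R_0$.

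(iii) We have $2K^{\rm m}(G)=\max_\Pi\langle\Pi,GG^\top+\Sigma\rangle-\Lambda_k(\Sigma)$ over $0\preceq\Pi\preceq I$ with trace $k$. Exchange the optimizations over $G$ and $\Pi$ by Sion's minimax theorem, and maximize the quadratic in $G$. ∎

In (iii), $\Pi$ plays the role of the time-averaged projector. For $\Sigma=0$ the formula gives the squared spectral $k$-support norm [11]. The second term, of order $1/\lambda$, is what makes the limit singular.

### 3.3 Difficulty in Theoretical Understanding

To use $K$, we must show that online PCA captures nearly the top-$k$ energy of $GG^\top+\Sigma$. Two features make this difficult.

First, we cannot assume an eigengap. If $\sigma_k(GG^\top+\Sigma)>\sigma_{k+1}(GG^\top+\Sigma)$, then $K$ is differentiable at $G$ and its gradient has rank at most $k$. Stationary points of $L+R_\lambda$ satisfy $-\lambda W\in\partial K(\nabla L(W))$. So at every stationary point of rank above $k$, the gap is exactly zero.

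Second, the stream reacts to the tracker. The weights move so as to shrink the gradient inside the current subspace, which pushes $P_t$ toward saddles of the PCA objective. We must show that it spends little time there.

## 4 Weight Decay Meets Subspace Descent: A Lyapunov Analysis

The analysis has two parts.

- Section 4.1 shows that online PCA tracks the top-$k$ energy despite the feedback.
- Sections 4.2–4.4 turn this into convergence of the weights.

**Assumption 4.1.**

*i) $L$ is bounded below and has a Lipschitz gradient. Given the past, the law of $g_t$ depends only on $W_t$. It has mean $\nabla L(W_t)$, satisfies $\|g_t\|\le B$, and has second moments that are Lipschitz in $W_t$.*

*ii) There is $\nu>0$ such that, for every $W$, every orthonormal pair $p,q\in\mathbb R^n$ and every $j\le m$, we have $\operatorname{Var}(q^\top gg^\top p)\ge\nu$ and $\operatorname{Var}((p^\top g)_j)\ge\nu$.*

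Part ii) holds, for example, for additive noise whose density is bounded below on some ball.

Write $\mathbb E_t$ for expectation given the past. Put $G_t=\nabla L(W_t)$, $\xi_t=g_t-G_t$ and $\Sigma(W_t)=\mathbb E_t\xi_t\xi_t^\top$. Let $\tau$ be uniform on $\{0,\dots,T-1\}$, independently of the run.

Fix any reference matrix $\Sigma\succeq0$ and build $K$, $R_\lambda$ and $D$ from it. Our error terms are

$$\kappa=\mathbb E\|\Sigma(W_\tau)-\Sigma\|,\qquad\delta=\frac1{\epsilon T}+\big(\eta^{1/2}+\epsilon\eta^{-3/2}\big)^{2/5}+\omega .$$

Here $\omega=0$ for momentum, and $\omega=\sqrt{1-\beta_2}+\eta/(1-\beta_2)$ otherwise. We assume that $1/T\le\epsilon\le\eta\le1-\beta_2$ and that $\eta$ is below a fixed threshold. Constants in $\lesssim$ and $O(\cdot)$ may depend on the problem, including its dimensions, and on $\Sigma,W_0,\beta,\mu,e$. They do not depend on $\lambda,\beta_2,\epsilon,\eta,T$.

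Whenever we let $T\to\infty$, we take

$$\eta=T^{-5/11},\qquad\epsilon=\eta^2,\qquad1-\beta_2=\eta^{2/3},\qquad\text{so that }\ \delta=O(T^{-1/11}).$$

### 4.1 Online PCA Tracks without an Eigengap

Let $\Pi_t$ be the projector onto the columns of $P_t$. Write $\Pi^\perp=I-\Pi$ and

$$\mathcal G(\Pi,A)=\Pi^\perp A\Pi+\Pi A^\top\Pi^\perp .$$

Step 4 of the algorithm agrees with Oja's rule [12] up to second-order terms.

**Lemma 4.2.** *Surely, $P_t^\top P_t=I+O(\eta)$, $P_{t+1}-P_t=O(\eta)$, and*

$$\Pi_{t+1}=\Pi_t+2\eta\,\mathcal G(\Pi_t,g_tg_t^\top)+O(\eta^2).$$

*Proof.* With $A=gg^\top$ and $E=P^\top P-I$,

$$\nabla\ell_g(P)=-2(I-PP^\top)AP+2APE+4\mu PE .$$

While $\|E\|\le1/2$, one step maps $E$ to $E-4\eta(ZE+EZ)+O(\eta^2)$, where $Z=P^\top AP+\mu P^\top P\succeq(\mu/2)I$. The new norm is therefore at most $(1-4\mu\eta)\|E\|+O(\eta^2)$. Induction from $E=0$ gives $E=O(\eta)$.

It follows that $P_{t+1}=P_t+2\eta\,\Pi_t^\perp A P_t+O(\eta^2)$. Expanding $\Pi=P(P^\top P)^{-1}P^\top$ completes the proof. ∎

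**Theorem 4.3 (Tracking).** *Let $A_t$ be uniformly bounded random matrices, and let $\Pi_t$ be rank-$k$ projectors determined by the past. Suppose that, for all $t\ge0$:*

- *$C_t=\mathbb E_tA_t$ is symmetric and $C_{t+1}-C_t=O(\epsilon)$;*
- *$\operatorname{Var}_t(q^\top A_tp)\ge\nu$ for all orthonormal $p,q$;*
- *$\Pi_{t+1}=\Pi_t+h\,\mathcal G(\Pi_t,A_t)+O(h^2)$.*

*The drift of $C_t$ may depend arbitrarily on the history. Then, for small $h$ and $\epsilon T\ge1$,*

$$\mathbb E\big[\Lambda_k(C_\tau)-\langle\Pi_\tau,C_\tau\rangle\big]\lesssim\big(h^{1/2}+\epsilon h^{-3/2}\big)^{2/5}.$$

*Proof.* Put $\rho=h+\epsilon/h$ and $b_t=\|\Pi_t^\perp C_t\Pi_t\|$. Let $\gamma_t$ be the largest value of $(q^\top C_tq-p^\top C_tp)_+$ over unit vectors $p\in\operatorname{ran}\Pi_t$ and $q\in\operatorname{ran}\Pi_t^\perp$. Deleting the off-diagonal blocks of $C_t$ shows that

$$\Lambda_k(C_t)-\langle\Pi_t,C_t\rangle\le k\gamma_t+\sqrt{2k}\,b_t .\tag{4}$$

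*Step 1: $b_t$ is small on average.* The bounded quantity $\langle\Pi_t,C_t\rangle$ has conditional drift $2hb_t^2+O(h^2+\epsilon)$. Summing over $T$ consecutive steps gives

$$\mathbb E\,b_{\tau+i}^2\lesssim\rho\qquad\text{for every }i\ge0.\tag{5}$$

*Step 2: a saddle forces $b$ to be large in the near future.* We claim that, whenever $\gamma_t\ge h$,

$$\sqrt h\,\gamma_t^{3/2}\lesssim\rho+b_t^2+h\sum_{i\ge0}\exp(-ih\gamma_t/4)\,\mathbb E_tb_{t+i}^2 .\tag{6}$$

Condition on the past and relabel $t$ as $0$. Let $p,q$ attain $\gamma_0$; they are eigenvectors of the two diagonal blocks of $C_0$. Put $\Delta_j=\Pi_j-\Pi_0$ and $y_j=q^\top\Delta_jp$.

For symmetric $C$, we have $\mathcal G(\Pi,C)=C\Pi+\Pi C-2\Pi C\Pi$. Expanding around $\Pi_0$ gives

$$\begin{aligned}q^\top\mathcal G(\Pi_j,C_0)p&=q^\top C_0p+q^\top C_0\Delta_jp-q^\top\Delta_jC_0p+O(\|\Delta_j\|^2)\\&=d+\gamma_0y_j+O(b_0^2+\|\Delta_j\|^2),\end{aligned}$$

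where $d=q^\top C_0p$. Consequently

$$y_{j+1}=(1+h\gamma_0)y_j+h\,(d+\zeta_j+\zeta_j'+\alpha_j).$$

Here $\zeta_j=q^\top(A_j-C_j)p$. The term $\zeta'_j=q^\top\mathcal G(\Pi_j,A_j-C_j)p-\zeta_j$ is a martingale difference of size $O(\|\Delta_j\|)$. The remainder satisfies $|\alpha_j|\lesssim b_0^2+\|\Delta_j\|^2+j\epsilon+h$.

Let $N=1/(h\gamma_0)\ge1$ and $w_j=(1+h\gamma_0)^{-j-1}$. Then $\sum w_j=N$, $\sum jw_j=N^2$ and $N/3\le\sum w_j^2\le N$. Multiply the recursion by $w_j$ and sum over all $j$. Since $y_0=0$ and $y_j$ is bounded, the terms in $y$ telescope to zero:

$$Nd+\sum_jw_j\zeta_j=-\sum_jw_j(\zeta_j'+\alpha_j).\tag{7}$$

The centered sum $Z=\sum w_j\zeta_j$ has $\mathbb EZ^2\ge\nu N/3$. By Azuma's inequality, $\mathbb EZ^4\lesssim N^2$. Hölder's inequality then gives $\mathbb E|Z|\gtrsim\sqrt N$. Also $\mathbb E|Nd+Z|\ge\frac12\mathbb E|Z|$, since $|Nd|\le\mathbb E|Nd+Z|$.

Put $\bar\Delta=N^{-1}\sum w_j\mathbb E\|\Delta_j\|^2$. Taking expected absolute values in (7) yields

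$$\sqrt N\lesssim\sqrt{N\bar\Delta}+N\,(b_0^2+\bar\Delta+N\epsilon+h).$$

If the first term on the right dominates, then $\bar\Delta\gtrsim1$. So in either case

$$N^{-1/2}\lesssim b_0^2+\bar\Delta+N\epsilon+h.\tag{8}$$

Splitting $\Delta_j$ into drift, martingale and remainder gives

$$\mathbb E\|\Delta_j\|^2\lesssim h^2j\sum_{i<j}\mathbb Eb_i^2+h^2j+h^4j^2 .$$

We have $h^2N\le1$. Also $w_j\le\exp(-j/2N)$, so $\sum_{j>i}jw_j\lesssim N^2\exp(-i/4N)$. Hence

$$\bar\Delta\lesssim h^2N\Big(1+\sum_i\exp(-i/4N)\,\mathbb Eb_i^2\Big).$$

Insert this into (8) and divide by $hN=1/\gamma_0\gtrsim1$. This proves (6).

*Step 3: saddles are rare.* Fix $\gamma\ge h$ in the bounded range of $\gamma_t$. On the event $\gamma_t\ge\gamma$, inequality (6) remains true with $\gamma$ in place of $\gamma_t$. Averaging over $t$ and using (5) gives

$$\Pr(\gamma_\tau\ge\gamma)\lesssim\theta\,\gamma^{-5/2},\qquad\theta=\rho/\sqrt h .$$

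Integrating this tail from $\theta^{2/5}\ge h$ gives $\mathbb E\gamma_\tau\lesssim\theta^{2/5}$. The theorem is trivial if $\theta>1$. Otherwise $\mathbb Eb_\tau\lesssim\sqrt\rho\le\theta^{2/5}$, and (4) finishes the proof. ∎

In Algorithm 1, the update $U_t=P_tJ(V_t)M_t$ is bounded. So $\lambda W_t$ stays bounded and $W_t$ moves by $O(\epsilon)$ per step. Theorem 4.3 therefore applies with $h=2\eta$ and $C_t=G_tG_t^\top+\Sigma(W_t)$. Define

$$r_t=\Lambda_k(G_tG_t^\top+\Sigma)-\langle\Pi_t,G_tG_t^\top+\Sigma\rangle\ge0 .$$

Replacing $\Sigma(W_t)$ by $\Sigma$ costs at most $2\sqrt k\,\|\Sigma(W_t)-\Sigma\|$, so

$$\mathbb E\,r_\tau\lesssim\delta+\kappa .\tag{9}$$

### 4.2 Averaging Out the Optimizer State

Let $Q_t=P_t(P_t^\top P_t)^{-1/2}$ and $Y_t=Q_t^\top G_t$. Define the mean update $u_t$ and an auxiliary sequence $X_t$ by

$$\bar V_t=\mathbb E_tS(Q_t^\top g_t),\qquad J_t=J(\bar V_t),\qquad u_t=Q_tJ_tY_t,$$

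$$X_0=0,\qquad X_{t+1}=(1-\epsilon\lambda)X_t-\epsilon\lambda u_t .$$

**Lemma 4.4.** *For all three optimizers:*

*(a) $\mathbb E\langle G_\tau,u_\tau+\lambda W_\tau\rangle\le O(\delta)$.*

*(b) $\mathbb E\|\lambda W_\tau-X_\tau\|\lesssim\delta$.*

*(c) $\mathbb EH(X_\tau)\le\mathbb EH(u_\tau)$ for every even convex $H$ with $H(0)=0$ that is finite at the $u_t$.*

*Proof.* The quantities $Q_t$, $Y_t$ and $\bar V_t$ change by $O(\eta)$ per step. For the adaptive optimizers, splitting $V_t-\bar V_t$ into martingale, lag and initial terms gives $\mathbb E\|V_t-\bar V_t\|\lesssim\omega+\beta_2^t$.

We also have $\|J(V)-J(\bar V_t)\|\lesssim\|V-\bar V_t\|$. For AdamW this uses that the entries of $\bar V_t$ are at least $\nu$. Expanding $M_t$ now gives

$$U_t=u_t+N_t+E_t,\qquad N_t=(1-\beta)\sum_{s\le t}\beta^{t-s}Q_sJ_s(Q_s^\top\xi_s),$$

with $\mathbb E\|E_t\|\lesssim\eta+\omega+\beta^t+\beta_2^t$. Since $1-\beta_2\ge\epsilon$, it follows that $\mathbb E\|E_\tau\|\lesssim\delta$.

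(a) Smoothness gives $L(W_{t+1})-L(W_t)\le-\epsilon\langle G_t,U_t+\lambda W_t\rangle+O(\epsilon^2)$. The $s$-th summand of $N_t$ is a martingale difference, and $\|G_t-G_s\|\lesssim(t-s)\epsilon$. Thus $\mathbb E\langle G_t,N_t\rangle=O(\epsilon)$. Summing over $t$ proves (a).

(b) We have

$$\lambda W_t-X_t=(1-\epsilon\lambda)^t\lambda W_0-\epsilon\lambda\sum_{s<t}(1-\epsilon\lambda)^{t-1-s}(N_s+E_s).$$

Averaged over $t$, the first term contributes at most $\|W_0\|/(\epsilon T)$. The terms $E_s$ contribute at most $\mathbb E\|E_\tau\|$. The terms $N_s$ form a sum of bounded martingale differences with deterministic weights, each at most $\epsilon$ and with total at most $1$. They contribute $O(\sqrt\epsilon)=O(\delta)$.

(c) Note that $H\ge0$. If $\lambda=0$, then $X_t=0$ and the claim is clear. Otherwise, sum the convexity inequality $H(X_{t+1})-H(X_t)\le\epsilon\lambda\,(H(u_t)-H(X_t))$ over $t$. ∎

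### 4.3 Convergence to Regularized Optima

**Theorem 4.5.** *Under Assumption 4.1, for momentum and whitened AdamW and every $\lambda\in[0,1]$, the gap (2) satisfies*

$$\mathbb E\min\{1,\Gamma(W_\tau)\}\lesssim\delta+\kappa .$$

*For $\lambda>0$, the gap vanishes exactly at the stationary points of $F_\lambda=L+R_\lambda$. If $L$ is convex, then $\Gamma\ge\lambda\,(F_\lambda-\inf F_\lambda)$.*

*Proof.* We first find a compact, convex, symmetric set $\mathcal B$ that contains $u_t$ and $\tilde u_t=\nabla K_{Q_t}(G_t)$, and such that $K^*$ is Lipschitz near $\mathcal B$. Direct differentiation gives

$$\tilde u_t=2Q_t\,\psi'\big(Y_tY_t^\top+Q_t^\top\Sigma Q_t\big)Y_t .$$

The mean update $u_t$ is the same expression with $\Sigma(W_t)$ in place of $\Sigma$. Hence $\|u_t-\tilde u_t\|\lesssim\kappa_t:=\|\Sigma(W_t)-\Sigma\|$.

For momentum, $K$ grows quadratically, so $K^*$ is finite everywhere. We take $\mathcal B$ to be the ball of radius $B$.

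For whitened AdamW, $K(G)$ is at least the sum of the top $k$ singular values of $G$, minus a constant. Thus $K^*$ is bounded on $\mathcal B_1=\{X:\|X\|_{\rm op}\le1,\ \|X\|_*\le k\}$. Both updates have rank at most $k$ and operator norm at most $\vartheta=B/\sqrt{B^2+e^2}<1$. We take $\mathcal B=\vartheta\mathcal B_1$.

In both cases $X_t\in\mathcal B$ by convexity.

Since $K\ge K_{Q_t}$,

$$K^*(\tilde u_t)\le K_{Q_t}^*(\tilde u_t)=\langle G_t,\tilde u_t\rangle-K_{Q_t}(G_t).$$

Combining this with (3) gives the key inequality

$$K^*(u_t)+K(G_t)\le\langle G_t,u_t\rangle+O(r_t+\kappa_t).$$

Take expectations at time $\tau$. Lemma 4.4(c) with $H=K^*$, followed by (a), (b) and (9), yields

$$\mathbb E\big[K(G_\tau)+K^*(X_\tau)+\langle G_\tau,X_\tau\rangle\big]\lesssim\delta+\kappa .$$

The bracket is nonnegative by the Fenchel–Young inequality. Since $K^*$ is Lipschitz near $\mathcal B$, the quantity $\min\{1,\Gamma(W_\tau)\}$ exceeds the bracket by at most $O(\|\lambda W_\tau-X_\tau\|)$. Part (b) now gives the bound.

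Write $G=\nabla L(W)$. Equality in Fenchel–Young means $-G\in\partial K^*(\lambda W)=\partial R_\lambda(W)$, which is stationarity. Finally, for every $W'$ we have $K(G)\ge-\lambda\langle G,W'\rangle-K^*(\lambda W')$. For convex $L$ this gives

$$\Gamma(W)\ge\lambda\big[\langle G,W-W'\rangle+R_\lambda(W)-R_\lambda(W')\big]\ge\lambda\big[F_\lambda(W)-F_\lambda(W')\big].\qquad∎$$

If the noise covariance is constant, then $\kappa=0$. For convex $L$, Proposition 3.1(ii) then shows that $W_\tau$ solves (1), in probability, as $T\to\infty$ and then $\lambda\downarrow0$.

For general noise, fix $\lambda>0$ and suppose that $W_\tau$ converges in probability to a point $W_\infty$. Choose $\Sigma=\Sigma(W_\infty)$. Then $\kappa\to0$, and lower semicontinuity gives $\Gamma(W_\infty)=0$. So every such limit is stationary for the objective built from its own noise covariance.

**Example.** Let $L$ be convex and agree with $\frac12\|W-\operatorname{diag}(a_i)\|^2$ on a large ball, with $a_i\ge0$. Let $\Sigma=\operatorname{diag}(\sigma_i)$. The solution of (1) is diagonal, with entries

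$$\Big(a_i-\sqrt{(\sigma_k-\sigma_i)_+}\Big)_+ .$$

Full-rank training recovers every $a_i$ as $\lambda\downarrow0$. Subspace training erases every signal that is weaker than its threshold.

### 4.4 AdamW Incurs the Same Penalty

The operators $J=J(\mathbb ES(Q^\top g))$, over all $W$ and orthonormal $Q$, are self-adjoint with spectra bounded away from $0$ and $\infty$. Define

$$\chi=\sup_{J,\ Y\ne0}\frac{\|Y\|\,\|JY\|}{\langle Y,JY\rangle}.$$

For momentum, $\chi=1$. In general $\chi^2$ is at most the largest condition number of $J$. For AdamW, this is the largest ratio between two of its denominators. Note that $\chi$ does not depend on $\lambda$.

**Theorem 4.6.** *Under Assumption 4.1, the following hold for all three optimizers.*

*(i) If $\lambda>0$, then*

$$\mathbb E\big[\langle\nabla L(W_\tau),W_\tau\rangle+\chi^{-1}R_0(W_\tau)\big]\le O\big((\delta+\kappa)/\lambda\big).$$

*(ii) If $\lambda>0$ and $L$ is convex, then*

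$$\mathbb E\big[L(W_\tau)+\chi^{-1}R_0(W_\tau)\big]\le\inf\big(L+R^{\rm m}_{\sqrt\lambda}\big)+O\big(\sqrt\lambda+(\delta+\kappa)/\lambda\big).$$

*The infimum decreases to the optimal value of (1) as $\lambda\downarrow0$.*

*(iii) If $\lambda=0$, then $\mathbb EK^{\rm m}(\nabla L(W_\tau))\lesssim\delta+\kappa$.*

*Proof.* We drop the time index. By the definition of $r$,

$$\|Y\|^2+\operatorname{tr}Q^\top\Sigma Q+r=2K^{\rm m}(G)+\Lambda_k(\Sigma).$$

Since $\Lambda_k(\Sigma)=\Lambda_k(\Sigma+D)\ge\operatorname{tr}Q^\top(\Sigma+D)Q$, we obtain

$$\|D^{1/2}Q\|^2+2K^{\rm m}(G)\le\|Y\|^2+r .\tag{10}$$

In words, online PCA visits a direction of weak noise only when the gradient there compensates for the missing variance.

For $Y\ne0$, inequality (10) gives

$$R_0(u)\le\|D^{1/2}Q\|\,\|JY\|\le\Big(\|Y\|+\frac r{2\|Y\|}\Big)\|JY\|\le\chi\langle G,u\rangle+O(r).$$

The final bound also holds when $Y=0$. Apply Lemma 4.4(b), then (c) with $H=R_0$, then (9) and (a):

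$$\lambda\,\mathbb ER_0(W_\tau)\le\mathbb ER_0(u_\tau)+O(\delta)\le-\chi\lambda\,\mathbb E\langle G_\tau,W_\tau\rangle+O(\delta+\kappa).$$

This proves (i).

Next, $\|Y\|^2\lesssim\langle G,u\rangle$. So (10), (9) and (a) give

$$\mathbb EK^{\rm m}(G_\tau)\lesssim\delta+\kappa+\lambda\,\big(-\mathbb E\langle G_\tau,W_\tau\rangle\big)_+ ,$$

which proves (iii).

For convex $L$, we have $-\langle G,W\rangle\le L(0)-\inf L$. Hence $\mathbb EK^{\rm m}(G_\tau)\lesssim\delta+\kappa+\lambda$. For any $W'$, convexity and Fenchel–Young give

$$L(W)\le L(W')+\langle G,W\rangle+K^{\rm m}(G)/\sqrt\lambda+R^{\rm m}_{\sqrt\lambda}(W').$$

Taking expectations and adding (i) proves (ii). ∎

For general noise and $\lambda>0$, part (i) shows that any limit $W_\infty$ as above obeys

$$R_0(W_\infty)\le\chi\,\|\nabla L(W_\infty)\|_{\rm op}\,\|W_\infty\|_* ,$$

with $R_0$ built from $\Sigma(W_\infty)$. The coefficient $\lambda$ does not appear. Weakening the decay cannot make the gradient small unless the penalty $R_0(W_\infty)$ is small as well.

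**Remark 4.7.** Suppose $\ell$ is evaluated at $g/\|g\|$, as in [1]. Suppose also that $A=gg^\top/\|g\|^2$ has a Lipschitz mean and satisfies the variance condition. Lemma 4.2 and Theorem 4.3 apply unchanged. With $s=\mathbb E_t\|g_t\|^2$, we have

$$\|s\,\mathbb E_tA_t-\mathbb E_tg_tg_t^\top\|\le\mathbb E_t\big|\|g_t\|^2-s\big| .$$

So (9), and with it both theorems, hold after adding the average of this fluctuation to $\kappa$.

## 5 Consequences

### 5.1 Can Full-Parameter Training Collapse to Rank $k$?

It can, even for AdamW started at a minimizer of $L$.

**Corollary 5.1.** *Under Assumption 4.1, let $\Sigma(W)\equiv\Sigma$ with $\sigma_k>\sigma_{k+1}$, and let $L$ be strictly convex. Suppose $W^\star$ minimizes $L$ among matrices whose columns lie in the top-$k$ eigenspace of $\Sigma$, and that*

$$\chi^2\,\|\nabla L(W^\star)\|_{\rm op}^2\le\sigma_k-\sigma_{k+1}.$$

*Then for each of the three optimizers and every $W_0$, we have $W_\tau\to W^\star$ in probability as $T\to\infty$ and then $\lambda\downarrow0$.*

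*Proof.* The columns of $G^\star=\nabla L(W^\star)$ are orthogonal to the top eigenspace, so $\chi^2G^\star G^{\star\top}\preceq D$. Hence $\langle G^\star,W\rangle+\chi^{-1}R_0(W)\ge0$ for all $W$, with equality at $W^\star$.

Thus $W^\star$ minimizes the strictly convex function $L+\chi^{-1}R_0$. The minimum value is $L(W^\star)$, because $R_0(W^\star)=0$. By Theorem 4.6(ii), the expectation of this function at $W_\tau$ tends to its minimum. Strict convexity gives the claim. ∎

### 5.2 Do AdamW and Lion Always Settle?

They do not, so Theorem 4.5 has no analogue for entrywise optimizers. Full-rank Lion with weight decay has a Lyapunov function [5]; the projection destroys it.

**Theorem 5.2.** *Let $k=1$ and $\lambda\in(0,1]$. Take Lion, or Adam with its usual bias correction, with fixed momentum coefficients. There are a strongly convex quadratic on $\mathbb R^{3\times m}$, an open set of initial $(W_0,P_0)$, and $\theta>0$ with the following property. If $\eta$, $e$ and $\sup_t\|\xi_t\|$ are small enough and $\epsilon\le\theta\eta$, then every column of $\lambda W_t$ winds around a fixed axis forever, at distance at least $1/4$.*

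*Proof.* Replacing $L(W)$ by $L(\lambda W)/\lambda$ reduces the claim to $\lambda=1$.

Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. Let $e_3=(0,1)$ and $\mathcal N(z,x_3)=((2+2i)z,0)$. Let $w_1,\dots,w_m$ be the columns of $W$, and let $\bar w$ be the mean of $w_2,\dots,w_m$. Put

$$b=w_1-(I+\mathcal N)\bar w+e_3,\qquad L(W)=\tfrac12\|b\|^2+\frac1{2(m-1)}\sum_{j\ge2}\|w_j+45e_3\|^2 .$$

This loss is strongly convex. Its gradient has first column $b$, and for $j\ge2$ its $j$-th column is

$$\big(w_j+45e_3-(I+\mathcal N)^\top b\big)/(m-1).$$

Let $a(x)=\mathcal Nx+e_3$ and $v(x)=a(x)/\|a(x)\|$. Define $x_t=(z_t,x_{3,t})$ by $x_{t+1}=x_t+\epsilon(P_t-x_t)$.

We will choose a constant $c_0$ depending only on $\mu$, then a small $\theta\le1/4$, and then $m\ge1/\theta$. We show by induction that the following conditions persist:

$$\max_j\|w_j+x\|\le\theta,\qquad\|P-v(x)\|\le c_0\theta,\qquad\|x\|\le2,\qquad\tfrac12\le|z|\le\tfrac34 .$$

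Imposing them strictly for some $x_0$ defines the open set. They imply $b=a+O(\theta)$, $1\le\|a\|\le3$ and $v^\top e_3\ge1/3$.

*The weights.* Since $\|I+\mathcal N\|_{\rm op}<4$,

$$v^\top\big(-x+45e_3-(I+\mathcal N)^\top a\big)\ge15-2-12=1 .$$

So every entry of $P^\top G$ is at least $1/(2m)$, and for small noise Lion outputs the all-ones row.

For Adam, $P_t^\top G_t$ moves by $O(\eta)$ per step. Both $M_t$ and $\sqrt{V_t}$ therefore equal $P_t^\top G_t+O(\eta+\sup\|\xi\|)$. Once $\eta$, $e$ and the noise are small in terms of $m$, each output entry $o_j$ is within $\theta/2$ of $1$.

In one step, $w_j+x$ becomes $(1-\epsilon)(w_j+x)-\epsilon P(o_j-1)$. Since $\|P\|\le2$, the first condition persists.

*The projection.* The last $m-1$ gradient columns have norm $O(1/m)$, so $gg^\top=aa^\top+O(\theta)$. The point $v$ minimizes $\ell_a$, and the Hessian there has eigenvalues $2\|a\|^2$ and $8(\|a\|^2+\mu)$. Hence, within a fixed neighborhood of $v$,

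$$\|P_{t+1}-v(x_{t+1})\|\le(1-\eta)\|P_t-v(x_t)\|+c_1(\eta\theta+\epsilon),$$

where $c_1$ depends only on $\mu$. With $c_0=2c_1$, the second condition persists.

*The rotation.* Convexity preserves $\|x\|\le2$. Moreover,

$$z_{t+1}=z_t+\epsilon\Big[\Big(\frac{2+2i}{\sqrt{1+8|z_t|^2}}-1\Big)z_t+O(\theta)\Big].$$

The factor in parentheses has positive real part at $|z|=1/2$ and negative real part at $|z|=3/4$. Its imaginary part exceeds $0.8$ on the annulus between them. For small $\theta$ and $\epsilon$, the annulus is therefore invariant, and $\arg z_t$ increases by at least $\epsilon/2$ at each step. ∎

### 5.3 Can the Penalty Be Removed?

The penalty arises because PCA multiplies a noisy gradient by itself. Instead, draw a second independent gradient $g_t'$, store only the $k\times m$ matrix $P_t^\top g_t'$, and replace Step 4 by

$$\tilde P=P_t+2\eta\,g_t\,(P_t^\top g_t')^\top,\qquad P_{t+1}=\tilde P(\tilde P^\top\tilde P)^{-1/2}.$$

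**Corollary 5.3.** *Suppose Assumption 4.1 holds with $gg'^\top$ in place of $gg^\top$. For this variant, Theorem 4.6 holds with $\Sigma=0$ and $\kappa=0$, whatever the true noise covariance. In particular, for all three optimizers:*

- *if $\lambda=0$, then $\mathbb E\|\nabla L(W_\tau)\|_{\rm op}^2\lesssim\delta$;*
- *if $L$ is convex, then $\mathbb EL(W_\tau)\to\inf L$ as $T\to\infty$ and then $\lambda\downarrow0$.*

*Proof.* The projectors satisfy the recursion of Theorem 4.3 with $A_t=g_tg_t'^\top$, whose conditional mean is $G_tG_t^\top$. So (9) holds with $\Sigma=0$ and $\kappa=0$.

Lemma 4.4 and Theorem 4.6 otherwise use only that $P_t$ is nearly orthonormal and moves by $O(\eta)$ per step. Finally, $D=0$ and $2K^{\rm m}(G)\ge\|G\|_{\rm op}^2$. ∎

## 6 Related Works

**Subspace optimization.** The closest work is that of He et al. [3]. They observed that anisotropic noise can capture GaLore's subspace, and constructed a problem on which it stalls. They obtain convergence with large batches, isotropic noise or random projections. LDAdam [4] uses error feedback. The noise-capture mechanism is due to [3]. To our knowledge, the objective it induces under weight decay, and the survival of the penalty as $\lambda\downarrow0$, are new. Thomas [18] compares the subspaces of split batches empirically and finds no spectral gap at the ranks used in practice.

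**Implicit regularization by weight decay.** Our duality argument follows [5, 6]. Norm constraints have been identified for full-rank AdamW [7] and Muon [8]. Ky Fan variants of Muon [9] and NuMuon [10] obtain nuclear-norm geometry by design, by truncating the SVD of a full-size momentum. In our setting the state is low-rank, and the regularizer comes from the noise seen by the tracker. Wang and Ning [19] give nonconvergent trajectories of full-rank continuous-time AdamW near a degenerate minimum.

**Online PCA.** Gap-free guarantees are known for independent, identically distributed samples [13]. Tracking bounds are known under an eigengap [14], and against a slowly moving comparator on an exogenous stream [15]. Escape from unstable points by noise is classical [16], and solving the unstable coordinate backward in time, as in (7), goes back at least to Brandière and Duflo [17]. Theorem 4.3 combines that idea with the energy bound (5) to control the *fraction of time* spent near moving, possibly degenerate saddles.

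## 7 Conclusion

Weight decay is a singular perturbation of Online Subspace Descent. Together with anisotropic gradient noise, it imposes a weighted nuclear-norm penalty that persists as the decay tends to zero. Feeding PCA a product of two independent gradients removes this penalty.

These are small-step results. The constants depend on the dimensions, the exponents are not optimized, and we have not measured the effect in language models. Three questions remain:

1. Can the condition $\epsilon\ll\eta^{3/2}$ be weakened to $\epsilon\ll\eta$, and how large is the error at the fixed ratio used in [1]?
2. Which state-dependent noise covariances still admit a global Lyapunov function?
3. Which penalty does GaLore's periodic single-batch SVD induce?
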